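# The query complexity of mean-field acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient flows in probability space converge at dimension-free rates, but an implementation sees the potential at only finitely many points. We study what this costs. The targets are $\rho^*\propto e^{-f}$ on $\mathbb R^d$, with $I\preceq\nabla^2f\preceq\kappa I$ and minimizer in a known ball. Only queries to $f$ are counted. The logarithm of the number of queries needed to compute $\rho^*$ within Wasserstein distance $\varepsilon\sqrt d$ is
$$\min\{(\kappa/\varepsilon^2)^{1/3},\ 1/\varepsilon,\ d\}$$
up to logarithmic factors, once this quantity and $\kappa$ exceed a universal constant. The upper bound rests on a new estimate for third derivatives of the Brenier map. For drawing $n$ effective samples, we show that sharing queries divides the condition number by $\log n$, up to powers of $\log(\kappa d)$, until it becomes constant. Conversely, put $\ell=\log(2n\min\{\kappa,d\})$. At accuracy $\varepsilon\le c/\ell$, each effective sample costs at least $c\min\{\sqrt{\kappa/\ell},d/\ell\}$ queries, whenever this minimum exceeds a universal constant. Both lower bounds allow any information metric and derivatives of any order.

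## 1. Introduction

Sampling from $\rho^*\propto e^{-f}$ can be treated as minimization of the Kullback–Leibler (KL) divergence over probability measures. Each metric on this space gives a gradient flow, and each particle approximation of the flow gives an algorithm.

Taghvaei and Mehta [2] and Wang and Li [1] added Nesterov's momentum to such flows; see also [3]. Under the Wasserstein metric, acceleration is now known in discrete time. With exact operations on measures, it takes about $\sqrt\kappa$ iterations at condition number $\kappa$ [4]. The accelerated information gradient (AIG) flows of [1] also allow the Fisher–Rao, Stein and Kalman–Wasserstein metrics. The last of these [5], like Newton's flow [6], is meant to reduce the dependence on $\kappa$ further, by letting particles use what the others have learned.

A mean-field step uses $f$ everywhere, so an iteration count does not measure the cost of an implementation. This leaves two questions. *How many evaluations of $f$ does it take to solve the optimization problem in probability space? How large must an ensemble be before interaction removes the dependence on $\kappa$?*

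The sampling lower bounds of [7, 8] concern a single sample, and [9] counts parallel rounds. The $\sqrt\kappa$ bound of [7] uses Gaussians, which an ensemble learns completely from $d$ gradients. The work closest to our first question is [10]. It studies learning from independent samples, and obtains matching Wasserstein bounds with a cube-root exponent through polynomial approximation of transport maps. To our knowledge, the dependence of the exponent on $\kappa$, its transition to $1/\varepsilon$, and its validity for adaptive queries are new.

We answer the first question up to logarithmic factors in the exponent (Theorem 1). For the second, we prove a lower bound that tracks the ensemble size and the accuracy (Theorem 2), and a reduction showing that interaction does help (Theorem 3). When $\kappa$ and $1/\varepsilon$ are powers of $d$, these locate the transition at $\log n\approx\min\{\kappa,1/\varepsilon,d\}$. All results concern smooth, strongly log-concave targets. The algorithms are not claimed to be efficient in arithmetic operations.

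Section 2 fixes the model, and Section 3 states the theorems. Section 4 treats the regularity of transport maps, Section 5 the algorithms, and Section 6 the hard targets. The propositions are proved in the appendices.

## 2. Reviews

Throughout, $c,C>0$ are universal constants, $\gamma$ is the standard Gaussian measure, and $\rho(\phi)=\int\phi\,d\rho$. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. Balls $B(x,r)$ are closed.

### 2.1. Accelerated flows and queries

The particle form of the Wasserstein AIG flow [1] is
$$\dot X_t=V_t,\qquad \dot V_t=-\alpha_tV_t-\nabla f(X_t)-\nabla\log\rho_t(X_t),\qquad X_t\sim\rho_t .$$
An implementation with $N$ particles and $k$ steps evaluates $\nabla f$ at $Nk$ points. Kernel estimation, bandwidth selection, covariance preconditioning and restarts need no further information about $f$. The following model contains all such implementations.

Let $\mathcal F_{d,\kappa}$ be the set of $f\in C^2(\mathbb R^d)$ with $I\preceq\nabla^2f\preceq\kappa I$ whose minimizer satisfies $|x^*|\le\sqrt d$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. An algorithm is measurable, randomized and adaptive. It has a fixed query budget and unlimited computation, and it outputs a probability measure $\hat\rho$. Our lower bounds remain true for every measurable oracle whose answer depends only on the germ of $f$ at $x$.

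**Definition 1 (Computing the target).** $Q(\varepsilon)$ is the least budget of an algorithm with $\mathbb E\,W_2^2(\hat\rho,\rho^*)\le\varepsilon^2d$ for every $f\in\mathcal F_{d,\kappa}$.

By Talagrand's inequality, an expected KL divergence of at most $\varepsilon^2d/2$ implies this accuracy. A sampler is asked for less.

**Definition 2 (Effective samples).** A random measure $\hat\rho$ is an *$(n,\varepsilon)$-ensemble* if, on an enlarged probability space, it has a random coupling $\hat\Gamma$ with a random probability measure $\hat\pi$ such that:

1. $\mathbb E\,\hat\Gamma\{|x-y|\le\varepsilon\sqrt d\}\ge1/2$;
2. for every Borel $\phi$ with $|\phi|\le1$, the variable $\hat\pi(\phi)$ has mean $\rho^*(\phi)$ and variance at most $1/n$.

$Q_n(\varepsilon)$ is the least budget that produces an $(n,\varepsilon)$-ensemble for every $f\in\mathcal F_{d,\kappa}$.

**Example 1.** Suppose that particles $X^1,\dots,X^n$ can be coupled with independent $Y^i\sim\rho^*$ so that $\frac1n\sum_i\mathbb E|X^i-Y^i|^2\le\varepsilon^2d/2$, as in propagation of chaos. Then their empirical measure is an $(n,\varepsilon)$-ensemble.

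**Example 2.** Taking $\hat\pi=\rho^*$ shows that $Q_n(\varepsilon)\le Q(\varepsilon/\sqrt2)$ for every $n$.

Finally, let $S(\kappa)$ be the least budget that produces one point whose law is within total variation distance $1/5$ of $\rho^*$, for every $f\in\mathcal F_{d,\kappa}$.

### 2.2. Standard facts

We call a density $e^{-V}$ strongly log-concave if $\nabla^2V\succeq I$.

**(F1)** If $\nabla^2V\succeq\sigma^{-2}I$, then $e^{-V}$ satisfies the Poincaré inequality with constant $\sigma^2$, and $1$-Lipschitz functions are sub-Gaussian with variance proxy $\sigma^2$ [19]. For $f\in\mathcal F_{d,\kappa}$, integration by parts gives $\rho^*(|x-x^*|^2)\le d$, hence $\rho^*(|x|^2)\le4d$.

**(F2)** If $f$ is smooth and $I\preceq\nabla^2f\preceq\kappa I$, the Brenier map $T=\nabla\varphi$ from $\gamma$ to $\rho^*$ is smooth and $\kappa^{-1/2}I\preceq\nabla^2\varphi\preceq I$ [20].

**(F3)** After $k$ Langevin Monte Carlo steps of size $h\le2/(1+\kappa)$ from the origin, the $W_2$ error is at most $2(1-h)^k\sqrt d+2\kappa\sqrt{hd}$ [21]. Thus, for $\varepsilon\le1$, a draw with error $\varepsilon\sqrt d$ costs at most $C\kappa^2\varepsilon^{-3}$ queries.

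**(F4)** Let $T_D$ be the Hermite expansion of a map $T$, truncated at degree $D\ge j-1$. Parseval's identity gives
$$\|T-T_D\|_{L^2(\gamma)}^2\le\frac{\|\nabla^jT\|_{L^2(\gamma)}^2}{(D+1)D\cdots(D-j+2)} .$$

## 3. Query complexity in probability space

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\ell_*=\min\{(\kappa/\varepsilon^2)^{1/3},1/\varepsilon,d\}$. Then*
$$Q(\varepsilon)\le\kappa^2\exp\big(C\ell_*\log(2d/\varepsilon)\big).$$
*If $\kappa\ge C$ and $\ell_*\ge C$, then also*
$$Q(\varepsilon)\ge\exp\big(c\,\ell_*/\sqrt{\log\ell_*}\big).$$

**Remark 1.** At fixed $\varepsilon$, polynomially many queries in $d$ and $\kappa$ suffice. At Wasserstein error $1$, the exponent is $\min\{(\kappa d)^{1/3},\sqrt d\}$. Thus a flow may converge exponentially in time, while the worst-case error of every implementation decays only like a power of $1/\log Q$, until $\log Q$ is nearly of order $d$.

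**Theorem 2.** *Let $n\ge1$, $\ell=\log(2n\min\{\kappa,d\})$ and $k=\min\{\sqrt{\kappa/\ell},d/\ell\}$. If $k\ge C$ and $0\le\varepsilon\le c/\ell$, then*
$$Q_n(\varepsilon)\ge c\,nk .$$

The quotient $\kappa/\ell$ reflects a real gain from interaction.

**Theorem 3.** *Let $1\le\lambda\le\kappa$ and $\kappa'=1+\kappa/\lambda$. For every integer $n\ge1$,*
$$Q_n(0)\le\kappa^2\exp\big(C\min\{\lambda,d\}\log^3(2\lambda d)\big)+n\big(S(\kappa')+C\sqrt{\kappa'}\log(2\kappa)\big).$$

**Remark 2.** If $\lambda=c\log n/\log^3(2\kappa d)$ lies in $[1,\kappa]$, the first term is at most $n$. Each particle then faces condition number $1+\kappa/\lambda$. For $d\ge\kappa$, Theorems 2 and 3 would match up to logarithms if $S(\kappa')$ were of order $\sqrt{\kappa'}$. We prove no such bound on $S$.

**Corollary 1.** *Fix $a,b,\theta>0$. Let $\kappa=d^a$, $\varepsilon=d^{-b}$, $n=\lceil\exp(d^\theta)\rceil$, and $d\to\infty$.*

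1. *If $\theta<\min\{a,b,1\}$, then $Q_n(\varepsilon)/n\ge c\,d^{\min\{(a-\theta)/2,\,1-\theta\}}$.*
2. *If $\theta>\min\{a,b,1\}$, then $Q_n(\varepsilon)/n\le S(2)+O(\log d)$.*

*Proof.* The first part is Theorem 2. If $\theta>a$, use Theorem 3 with $\lambda=\kappa$. If $\theta>\min\{b,1\}$, Theorem 1 and Example 2 give $Q_n(\varepsilon)/n\to0$. ∎

**Remark 3.** The preprint [22] reaches total variation error $1/10$ with $d^{o(1)}$ queries when $\kappa=2$ and the minimizer is known. This gives $S(2)\le d^{o(1)}$. Indeed, $O(\log d)$ gradient steps find $x_0$ with $|\nabla f(x_0)|\le1/10$, and subtracting $\langle\nabla f(x_0),x\rangle$ changes the target by at most $1/20$. With that result, Corollary 1 separates polynomial from subpolynomial cost per sample. Nothing else here uses [22].

## 4. Regularity analysis of transport maps

For a probability measure $\rho$, put
$$e_D(\rho)=d^{-1/2}\inf\{W_2(P_\#\gamma,\rho):P\text{ is a polynomial map of degree at most }D\}.$$
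The first two terms of $\ell_*$ come from two Sobolev estimates.

**Proposition 1.** *Let $f$ be smooth, with $I\preceq\nabla^2f\preceq\kappa I$ and bounded higher derivatives. The Brenier map $T$ from $\gamma$ to $\rho^*$ satisfies*
$$\int|\nabla^2T|^2d\gamma\le d,\qquad\int|\nabla^3T|^2d\gamma\le18\kappa d. \tag{1}$$
*Consequently, for every $f\in\mathcal F_{d,\kappa}$ and $D\ge2$,*
$$e_D(\rho^*)\le\min\{D^{-1},\ 5\sqrt\kappa\,D^{-3/2}\}. \tag{2}$$

The first estimate in (1) follows from an identity of Kolesnikov [11]. The second is in the spirit of Calabi's estimate, studied for log-concave transport in [12], but its bound involves no third derivative of $f$. We apply Bochner's identity on both sides of the transport. Comparing the two identities controls the nonlinear term.

Adding Gaussian noise makes the approximation much faster.

**Proposition 2.** *Let $f\in\mathcal F_{d,\kappa}$ and $\lambda\ge1$. Let $\rho^{(\lambda)}$ be the law of*
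$$Z=(\sqrt\lambda\,X+G)/\sqrt{1+\lambda},\qquad X\sim\rho^*,\ G\sim\gamma\ \text{independent}.$$
*Then $\rho^{(\lambda)}$ is strongly log-concave, and $e_D(\rho^{(\lambda)})\le2^{-j}$ for all integers $j\ge1$ and $D\ge2048j^2\lambda$.*

The proof uses the heat-flow map of Kim and Milman [13] and an iterated Poincaré inequality as in [14]. Compare the polynomial approximations in [10]. Here it matters that the degree does not depend on $\kappa$.

## 5. Discrete-time algorithms

### 5.1. Computing the target

A minimum-distance estimator in the style of Yatracos [16] turns approximation into an algorithm.

**Proposition 3.** *Let $0<\varepsilon\le1$. Let $\Pi$ be a known family of strongly log-concave measures, with second moments at most $4d$ and with $e_D\le\varepsilon$. From $(2d/\varepsilon)^C\binom{d+D}{d}$ independent draws of any law within $W_2$ distance $\varepsilon\sqrt d$ of an unknown $\rho\in\Pi$, one can select $\hat\nu\in\Pi$ with $\mathbb E\,W_2^2(\hat\nu,\rho)\le C\varepsilon^2d$.*

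*Proof of the upper bound in Theorem 1.* Take $D=\lceil C\min\{1/\varepsilon,(\kappa/\varepsilon^2)^{1/3}\}\rceil$. By (2), Proposition 3 applies to the family of all targets at accuracy $c\varepsilon$. Generate the draws by (F3), and use $\binom{d+D}{d}\le(d+D)^{\min\{d,D\}}$. ∎

### 5.2. Sharing queries among particles

In Proposition 2, the conditional law $\mathsf K_z$ of $X$ given $Z=z$ has potential
$$f(x)+\tfrac\lambda2|x|^2-\sqrt{\lambda(1+\lambda)}\,\langle z,x\rangle .$$
Its Hessian lies between $(1+\lambda)I$ and $(\kappa+\lambda)I$, so its condition number is at most $\kappa'$. This is the conditional law used by the proximal sampler [15].

> **Algorithm 1 (Sampling with a shared model).**
> 1. Compute $\hat\nu$ with $\mathbb E\,W_2(\hat\nu,\rho^{(\lambda)})\le1/(10\sqrt\lambda)$ by Proposition 3.
> 2. Draw $Z^1,\dots,Z^n$ independently from $\hat\nu$.
> 3. If $|Z^i|>10\sqrt d$, set $X^i=0$. Otherwise draw $X^i$ within total variation distance $1/5$ of $\mathsf K_{Z^i}$.
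> 4. Output the empirical measure of the $X^i$.

*Proof of Theorem 3.* Step 1 uses Proposition 3 at accuracy $c/\sqrt{\lambda d}$, with draws obtained by adding noise to those of (F3). By Proposition 2, some $D\le C\lambda\log^2(2\lambda d)$ suffices. This gives the first term.

If $|z|\le10\sqrt d$, the mode of $\mathsf K_z$ has norm at most $2|x^*|+|z|\le12\sqrt d$. Nesterov's method locates it within $\sqrt{d/(1+\lambda)}$ in $C\sqrt{\kappa'}\log(2\kappa)$ queries. After translation and scaling, the potential belongs to $\mathcal F_{d,\kappa'}$. This gives the second term.

By (F1), every $\mathsf K_z$ has covariance at most $I/(1+\lambda)$. Hence $\mathrm{KL}(\mathsf K_z\|\mathsf K_{z'})\le\lambda|z-z'|^2/2$, and the total variation distance is at most $\sqrt\lambda|z-z'|/2$. Given $\hat\nu$, and independently for each $i$, couple $Z^i$ optimally with $\bar Z^i\sim\rho^{(\lambda)}$. Then couple $X^i$ maximally with $Y^i\sim\mathsf K_{\bar Z^i}$. The $Y^i$ are independent with law $\rho^*$. Since $\hat\nu$ has second moment at most $4d$,
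$$\mathbb P(X^i\ne Y^i)\le\tfrac1{25}+\tfrac15+\tfrac1{20}<\tfrac12 .$$
The output is therefore an $(n,0)$-ensemble. ∎

## 6. Hard targets

For any point set $\mathcal A$, the function $\frac12(R^2-\operatorname{dist}(x,\mathcal A)^2)_+$ becomes convex after adding $|x|^2/2$. Exponentially many local features can therefore be hidden in one convex potential. The idea is related to Nazarov's random convex bodies [17]. As in [18], we smooth the potential while keeping queries local.

For Theorem 1, about $m$ weak features overlap at a typical point, and almost all features remain unseen.

**Proposition 4.** *There is a universal $C_1$ with the following property. Let $p$ be an integer with $C\le p\le d$, let $\log p\le m\le p\log p$, and let $\kappa\ge4+C_1p\log p/m$. Every algorithm with at most $e^{p/8}$ queries has*
$$\mathbb E\,W_2^2(\hat\rho,\rho^*)\ge\frac{cd}{mp^2}$$
*for some $f\in\mathcal F_{d,\kappa}$.*

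*Proof of the lower bound in Theorem 1.* Take $p=\lfloor c'\ell_*/\sqrt{\log\ell_*}\rfloor$ and $m=\max\{\log p,\,2C_1p\log p/\kappa\}$. These are admissible for large $\kappa$ and $\ell_*$. The resulting error is at least $cd\min\{p^{-2},\kappa p^{-3}\}/\log p$. This exceeds $\varepsilon^2d$ when $c'$ is a small constant. ∎

For Theorem 2 the features are strong. The target concentrates on holes of a Poisson process, each of intensity about $m$. A query explores only a bounded amount of intensity on average.

**Proposition 5.** *Let $m\ge C$ be an integer, $\ell\ge\log(nm)$ and $p=\lceil1024m\ell\rceil$. If $d\ge p$, $\kappa\ge4+16mp$ and $\varepsilon\le c/\ell$, then $Q_n(\varepsilon)\ge cnm$.*

Theorem 2 follows by taking $m=\lfloor c'k\rfloor$ with a small constant $c'$.

## 7. Conclusion

For smooth, strongly log-concave targets, the logarithm of the query cost of reaching the minimizer in Wasserstein distance is $\min\{(\kappa/\varepsilon^2)^{1/3},1/\varepsilon,d\}$, up to logarithmic factors. No choice of metric or momentum lowers it. For sampling, interaction improves the condition number, but the gain grows only with the logarithm of the ensemble size.

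We have not determined the remaining logarithmic factors, the sharp exponent when accuracy is measured in KL divergence, or the exact cost per sample below the threshold of Corollary 1. We also do not know whether a kernel implementation of an AIG flow attains the upper bounds.

## References

1. Y. Wang, W. Li. Accelerated information gradient flow. arXiv:1909.02102.
2. A. Taghvaei, P. Mehta. Accelerated flow for probability distributions. arXiv:1901.03317.
3. S. Chen, Q. Li, O. Tse, S. Wright. Accelerating optimization over the space of probability measures. arXiv:2310.04006.
4. K. Ushiyama, Y. Feng, K. Fujii, Y. Fujimoto, N. Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.
5. A. Garbuno-Inigo, F. Hoffmann, W. Li, A. Stuart. Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler. *SIAM J. Appl. Dyn. Syst.*, 2020.
6. Y. Wang, W. Li. Information Newton's flow. arXiv:2001.04341.
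7. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
8. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
9. E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
10. *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425.
11. A. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. arXiv:1007.1103.
12. A. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.*, 2014.
13. Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
14. P. Kothari, J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
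15. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
16. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
17. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
18. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
19. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
20. L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992; Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
21. A. Dalalyan. Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. *COLT*, 2017.
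22. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
23. L. Caffarelli, X. Cabré. *Fully Nonlinear Elliptic Equations.* AMS, 1995.

## Appendix A. Proofs of the regularity estimates

### A.1. Proof of Proposition 1

Write $T=\nabla\varphi$, $A=\nabla^2\varphi$ and $F=\nabla^2f(T)$. Let $A^{ab}$ be the entries of $A^{-1}$, and sum over repeated indices. All integrals are against $\gamma$. The Monge–Ampère equation
$$\log\det A=f(T)-|x|^2/2+\text{const} \tag{3}$$
is concave, and uniformly elliptic by (F2). Rescale it on the ball of radius $(1+|x|)^{-1}$ about $x$, after subtracting the tangent plane of $\varphi$. Interior $C^{2,\alpha}$ and Schauder estimates [23] then show that every derivative of $\varphi$ has polynomial growth. This justifies the integrations by parts below.

**Two Bochner identities.** The derivative in $y=T(x)$ is $\partial^a=A^{ab}\partial_b$. For $u=(u_a)$, set $u^a=A^{ab}u_b$ and
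$$\delta u=\partial^au_a-f_a(T)u_a=\partial_au^a-x_au^a .$$
The two expressions agree because both satisfy $\int\chi\,\delta u=-\int u^a\partial_a\chi$ for test functions $\chi$. Integrating by parts twice, in $y$ or in $x$, gives
$$\int\delta u\,\delta v=\int\big(\partial^au_b\,\partial^bv_a+F_{ab}u_av_b\big)=\int\big(\partial_au^b\,\partial_bv^a+u^av^a\big). \tag{4}$$

**The first estimate.** Put $M_a=A^{-1}\partial_aA$ and $G_{ab}=\operatorname{tr}(M_aM_b)$. Then $G$ is the Gram matrix of the matrices $A^{-1/2}(\partial_aA)A^{-1/2}$. Differentiating (3) twice yields
$$\delta(\nabla A)=G+AFA-I, \tag{5}$$
where $\delta$ acts on each entry. Hence
$$\int\operatorname{tr}G+\int\operatorname{tr}(AFA)=d. \tag{6}$$
Since $A\preceq I$, we have $|\nabla^2T|^2\le\operatorname{tr}G$. This proves the first estimate.

**The second estimate.** Symmetry of $\nabla^3\varphi$ gives $A^{ab}(\partial_bA)A^{-1}(\partial_aA)=G$. The product rule and (5) therefore give
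$$\delta M=A^{-1}\big(\delta(\nabla A)-G\big)=FA-A^{-1}.$$
By (6) and (F2),
$$\int\operatorname{tr}\big[(\delta M)^2\big]=\int\big(\operatorname{tr}(FAFA)-2\operatorname{tr}F+\operatorname{tr}A^{-2}\big)\le2\kappa d .$$

Apply (4) to the $(i,j)$ and $(j,i)$ entries of $M$, and sum over $i,j$. The terms without derivatives become $\operatorname{tr}(FG)$ and $\operatorname{tr}(A^{-1}GA^{-1})$, both nonnegative. For the other terms use
$$\partial_aM_b=A^{-1}\partial_{ab}A-M_aM_b,\qquad\partial_aM^b=A^{bc}\partial_aM_c+(\partial_aA^{bc})M_c .$$
Let $\mathsf C$ and $\mathsf P$ be $\nabla^3\varphi$ and $\nabla^4\varphi$ with $A^{-1/2}$ applied to every index. Define
$$\mathsf U_{abij}=\mathsf C_{aic}\mathsf C_{bjc},\qquad\mathsf V_{abij}=\mathsf C_{abc}\mathsf C_{ijc}.$$
In a frame that is orthonormal for $A$, the two derivatives above are $\mathsf P-\mathsf U$ and $\mathsf P-\mathsf U-\mathsf V$. In both, exchanging $a$ and $b$ transposes the matrix indexed by $i,j$. Thus
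$$\operatorname{tr}(\partial^aM_b\,\partial^bM_a)=|\mathsf P-\mathsf U|^2,\qquad\operatorname{tr}(\partial_aM^b\,\partial_bM^a)=|\mathsf P-\mathsf U-\mathsf V|^2 .$$
By (4), both tensors have $L^2(\gamma)$ norm at most $\sqrt{2\kappa d}$. Subtracting gives $\|\mathsf V\|\le2\sqrt{2\kappa d}$. The tensors $\mathsf U$ and $\mathsf V$ differ by a permutation of indices, so they have equal norms. Hence $\|\mathsf P\|\le3\sqrt{2\kappa d}$. Finally, $|\nabla^3T|\le|\mathsf P|$ because $A\preceq I$. This proves (1).

Estimate (2) now follows from (F4) for smooth potentials as above. For general $f$, convolve with a symmetric mollifier of radius $r$. This preserves the Hessian bounds, makes the higher derivatives bounded, and changes $f$ by at most $\kappa r^2/2$. The targets converge in $W_2$ as $r\to0$, so (2) persists. ∎

### A.2. Proof of Proposition 2

For a map $v$, let $\|\nabla^jv\|$ be the operator norm from $(\mathbb R^d)^{\otimes j}$, with its Hilbert–Schmidt norm, to $\mathbb R^d$. Then $|\nabla^jv|\le\sqrt d\,\|\nabla^jv\|$.

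**Tilted means.** Let $\mu$ have a potential with Hessian at least $\sigma^{-2}I$. Put $L_\theta(x)=e^{\langle\theta,x\rangle}/\mu(e^{\langle\theta,\cdot\rangle})$ and $\mathsf m(\theta)=\mu(xL_\theta)$. The polynomials $\mathsf A_j=\nabla_\theta^jL_\theta|_{\theta=0}$ have mean zero for $j\ge1$. For a symmetric tensor $E$ with slices $E_i$,
$$\partial_i\langle E,\mathsf A_j\rangle=j\langle E_i,\mathsf A_{j-1}\rangle .$$
Iterating the Poincaré inequality gives $\|\langle E,\mathsf A_j\rangle\|_{L^2(\mu)}\le j!\,\sigma^j|E|$. Since $\nabla^j\mathsf m(0)[E]=\operatorname{Cov}_\mu(x,\langle E,\mathsf A_j\rangle)$, we obtain
$$\|\nabla^j\mathsf m\|\le j!\,\sigma^{j+1}. \tag{7}$$
This holds at every $\theta$, because tilting preserves the Hessian.

**The flow.** Let $\sigma_t^2=1-e^{-2t}$ and $\beta_t=e^{-t}/\sigma_t$, and let $\rho_t$ be the law of $e^{-t}X+\sigma_tG$. Then $\rho^{(\lambda)}=\rho_s$, where $\beta_s^2=\lambda$. We have $\partial_t\rho_t=\nabla\cdot(\rho_tv_t)$, with
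$$v_t(z)=\nabla\log\frac{\rho_t}{\gamma}(z)=\frac{\beta_t}{\sigma_t}\,\mathsf m_t\Big(\frac{\beta_t}{\sigma_t}z\Big)-\beta_t^2z .$$
Here $\mathsf m_t$ is the tilted mean for the potential $f+\beta_t^2|x|^2/2$, whose Hessian is at least $\sigma_t^{-2}I$. By (7),
$$-\beta_t^2I\preceq\nabla v_t\preceq0,\qquad\|\nabla^jv_t\|\le j!\,\beta_t^{j+1}\quad(j\ge2).$$
In particular, $\rho_s$ is strongly log-concave.

Fix $t_0>s$ and solve $-\partial_t\Phi_t=v_t(\Phi_t)$ backwards from $\Phi_{t_0}=\mathrm{id}$. The map $\Phi_s$ is a contraction that sends $\rho_{t_0}$ to $\rho_s$. At a fixed starting point, put $a_j(t)=\|\nabla^j\Phi_t\|/j!$. Then $a_1\le1$. Operator norms multiply under tensor products, so the chain rule and Duhamel's formula give, for $j\ge2$,
$$a_j(t)\le\int_t^{t_0}\sum_{k\ge2}\beta_u^{k+1}\sum_{\substack{j_1+\dots+j_k=j\\ j_i\ge1}}a_{j_1}(u)\cdots a_{j_k}(u)\,du .$$
Fix $j$, and set $r=1/(16\beta_s)$ and $w(t)=\sum_{i=1}^ja_i(t)r^i$. Since $-\dot\beta_t\ge\beta_t^3$, we have $\int_s^\infty\beta_u^3\,du\le\beta_s$. As long as $w\le2r$ on $[t,t_0]$,
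$$w(t)\le r+\int_t^{t_0}2\beta_u^3w(u)^2du\le r+8r^2\beta_s=\tfrac32r .$$
By continuity, $w(s)\le2r\le1$. Therefore $|\nabla^j\Phi_s|\le\sqrt d\,j!\,(16\sqrt\lambda)^j$.

By (F4), truncating $\Phi_s$ at degree $D\ge2048j^2\lambda$ has squared error at most $d(512j^2\lambda/D)^j\le4^{-j}d$. Also, $W_2((\Phi_s)_\#\gamma,\rho_s)\le W_2(\gamma,\rho_{t_0})\to0$ as $t_0\to\infty$. ∎

## Appendix B. Proof of Proposition 3

**Lemma 1.** *Strongly log-concave measures $\nu,\nu'$ in any dimension satisfy $W_2(\nu,\nu')\le W_1(\nu,\nu')+\sqrt8$.*

*Proof.* If $\nu(E),\nu'(E')\ge u$, then (F1) applied to $\operatorname{dist}(\cdot,E)$ gives
$$\operatorname{dist}(E,E')\le W_1+\sqrt{8\log(1/u)}.$$
Take bounded continuous $\alpha,\alpha'$ with $\alpha(x)+\alpha'(y)\le|x-y|^2$. Let $q(u),q'(u)$ be their upper $u$-quantiles under $\nu,\nu'$. The choice $E=\{\alpha\ge q(u)\}$ and $E'=\{\alpha'\ge q'(u)\}$ gives
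$$q(u)+q'(u)\le\big(W_1+\sqrt{8\log(1/u)}\big)^2 .$$
Integrate over $u\in(0,1)$, and use Minkowski's inequality and Kantorovich duality. ∎

Put $\tau=\varepsilon\sqrt d$. Every member of $\Pi$ is within $2\tau$ of some $P_\#\gamma$ with $\deg P\le D$ and $\|P\|_{L^2(\gamma)}\le4\sqrt d$. Cover this ball of polynomial maps by a $\tau$-net, and choose representatives in $\Pi$. This gives a $6\tau$-dense set $\Pi_0\subset\Pi$ with
$$\log|\Pi_0|\le d\tbinom{d+D}{d}\log(9/\varepsilon).$$

Let $r=\lceil8/\varepsilon^2\rceil$. Every $r^{-1/2}$-Lipschitz function $\psi$ on $\mathbb R^{dr}$ satisfies $|\nu^{\otimes r}(\psi)-\nu'^{\otimes r}(\psi)|\le W_2(\nu,\nu')$. For each pair in $\Pi_0$, Lemma 1 applied to the products provides such a function with
$$\nu^{\otimes r}(\psi)-\nu'^{\otimes r}(\psi)\ge W_2(\nu,\nu')-\tau .$$

Take $\lceil\log(2|\Pi_0|^2)\rceil$ batches of $r$ draws. For each chosen function, let $\hat\psi$ be its average over the batches. Select $\hat\nu\in\Pi_0$ to minimize $\max_\psi|\hat\psi-\hat\nu^{\otimes r}(\psi)|$.

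Let $\Delta=\max_\psi|\hat\psi-\rho^{\otimes r}(\psi)|$. For exact draws from $\rho$, (F1) and a union bound give $\|\Delta\|_{L^2}\le Cr^{-1/2}\le C\tau$. Coupling the actual draws optimally with exact ones adds at most $\tau$. If $\nu_0\in\Pi_0$ is within $6\tau$ of $\rho$, then
$$W_2(\hat\nu,\nu_0)\le\tau+2(\Delta+6\tau).$$
Hence $\mathbb E\,W_2^2(\hat\nu,\rho)\le C\tau^2$. ∎

## Appendix C. Proofs of the lower bounds

Both proofs use potentials $2|x|^2+\xi(x)$ on $\mathbb R^p$ with $\xi\ge0$. The target is proportional to $e^{-\xi}\gamma_0$, where $\gamma_0=N(0,I_p/4)$. If $\xi(0)\le2p$, the minimizer has norm at most $\sqrt p$.

In dimension $d$ we add $J=\lfloor d/p\rfloor\ge d/(2p)$ independent potentials of this form, on disjoint blocks of coordinates. The remaining coordinates get the potential $2|x|^2$. Once the other blocks are fixed, an algorithm for the sum is an algorithm for one block with the same budget.

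We use the bounds
$$\mathbb P(\chi_p^2\le p/4)\le e^{-p/4},\qquad\mathbb P(\chi_p^2\ge4p)\le e^{-p/2}. \tag{8}$$
Also, if $a$ is uniform in $B(0,r)\subset\mathbb R^p$ and $|v|=1$, the even moments of $\langle a,v\rangle$ are at most those of $N(0,r^2/p)$. In each proof, $\Lambda$ is Lebesgue measure scaled so that balls of radius $R$ have mass $m$.

### C.1. Proof of Proposition 4

Let $R=\sqrt p/4$, $s_a(x)=(R^2-|x-a|^2)/2$ and $K=C_1p\log p$.

**Step 1: a point set.** There is a finite set $\mathcal A\subset\mathbb R^p$ with the following properties.

- **(a)** For all $x$ and all unit $v$, $\ \sum_{a\in\mathcal A\cap B(x,R+p^{-1/2})}(1+\langle x-a,v\rangle^2)\le K$.
- **(b)** $\sum_{a\in\mathcal A}\gamma_0(B(a,R))\le10m$.
- **(c)** $\gamma_0(\mathcal G)\ge1/2$, where $\mathcal G$ is the set on which $\sum_a(s_a)_+\le m$, $\sum_a(s_a)_+^2\le m$ and $\#\{a:s_a\ge1\}\ge e^{-18}m$.

To see this, take a Poisson process with intensity $\Lambda$ on $B(0,2\sqrt p)$.

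For (a), a ball of radius $R+2p^{-1/2}\le\sqrt p/2$ has mass at most $e^8m$. By the moment comparison, the exponential of the corresponding sum has expectation at most $e^{Cm}$. Take a union bound over a $p^{-1/2}$-net of $B(0,3\sqrt p)$ and a $1/2$-net of the unit sphere. There are at most $(35p)^p$ pairs, and $m\le p\log p$. Passing from the nets to all $x,v$ loses a constant factor. So (a) holds with probability at least $9/10$, for a universal $C_1$.

Property (b) has probability at least $9/10$ by Markov's inequality.

For (c), fix $|x|\le\sqrt p$. For $u\ge0$, the set $\{a:s_a(x)\ge u\}$ has mass $m(1-32u/p)_+^{p/2}\le me^{-16u}$. The two sums therefore have means at most $m/16$ and $m/128$. The count is Poisson with mean at least $e^{-17}m$. Since $m\ge\log p$, these facts and (8) give $\mathbb E\gamma_0(\mathcal G^c)\le1/10$ for large $p$. So (c) has probability at least $4/5$, and a suitable $\mathcal A$ exists.

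**Step 2: the potentials.** For $\omega\subset\mathcal A$, define
$$\xi_\omega(x)=\max\Big\{\sum_{a\in\omega}w_as_a(x)-\frac m2|w|^2:\ w\ge0,\ \sum_{a\in\omega}w_a\le1\Big\}.$$
Then $0\le\xi_\omega\le R^2/2$, and only points with $s_a(x)>0$ contribute. Each function in the maximum has Hessian at least $-I$. As a function of $(s_a)$, the maximum has a nonnegative, $1/m$-Lipschitz gradient. The chain rule and (a) give, almost everywhere,
$$-I\preceq\nabla^2\xi_\omega\preceq\frac1m\sum_{a\in\mathcal A\cap B(x,R)}(x-a)(x-a)^T\preceq\frac KmI .$$

The algorithm is given $\xi_\omega$ mollified at a radius smaller than $p^{-1/2}$, so the full potential belongs to $\mathcal F_{d,\kappa}$. We bound its distance from the unmollified target $\rho_\omega\propto e^{-\xi_\omega}\gamma_0$, uniformly in that radius. This suffices, because the finitely many mollified targets converge in $W_2$ as the radius tends to zero.

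On $\mathcal G$ the unconstrained maximizer $w_a=(s_a)_+/m$ is feasible, so
$$\xi_\omega=\frac1{2m}\sum_{a\in\omega}(s_a)_+^2\le\frac12\quad\text{on }\mathcal G. \tag{9}$$
Thus $1/4\le\gamma_0(e^{-\xi_\omega})\le1$. Consequently $\rho_\omega\le4\gamma_0$ everywhere, and $\rho_\omega\ge\gamma_0/2$ on $\mathcal G$. By (8), every ball of radius $R$ has $\rho_\omega$-measure at most $\eta=4e^{-p/4}$.

**Step 3: a test function.** Choose $\omega$ uniformly. Put $\varsigma_a=1$ if $a\in\omega$, and $\varsigma_a=-1$ otherwise. Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\phi_a=\chi(s_a)$.

For $a\in\omega$, the function $\Delta_a=\xi_\omega-\xi_{\omega\setminus a}$ is nonnegative and supported in $B(a,R)$. Hence
$$\rho_{\omega\setminus a}=\rho_{\omega\setminus a}(e^{-\Delta_a})\,e^{\Delta_a}\rho_\omega\ge(1-\eta)(1+\Delta_a)\rho_\omega .$$
Pairing subsets that differ only at $a$ gives
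$$-\mathbb E\sum_a\varsigma_a\rho_\omega(\phi_a)=\mathbb E\sum_{a\in\omega}\big(\rho_{\omega\setminus a}(\phi_a)-\rho_\omega(\phi_a)\big)\ge(1-\eta)\,\mathbb E\sum_{a\in\omega}\rho_\omega(\phi_a\Delta_a)-\eta K\ge c. \tag{10}$$
For the last inequality, restrict the integrals to $\mathcal G$ and use (9), (c) and $\rho_\omega\ge\gamma_0/2$.

By (a), each query is answered by revealing at most $K$ signs. Let $\mathcal U$ be the set of points whose signs are never revealed, and put $\psi=\sum_{a\in\mathcal U}\varsigma_a\phi_a$. Given the revealed signs and the algorithm's randomness, the remaining signs are independent and uniform. So the block marginal $\hat\rho$ of the output satisfies $\mathbb E\hat\rho(\psi)=0$. The revealed terms contribute at most $e^{p/8}K\eta$ to (10). For large $p$, therefore,
$$\mathbb E\big[\hat\rho(\psi)-\rho_\omega(\psi)\big]\ge c .$$

Conditional orthogonality of the signs and (b) give
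$$\mathbb E\rho_\omega(|\nabla\psi|^2)\le4\,\mathbb E\gamma_0(|\nabla\psi|^2)\le4\sum_a\gamma_0(|\nabla\phi_a|^2)\le Cmp .$$
By (a), $\|\nabla^2\psi\|_{\rm op}\le CK\le Cmp$. Put $w=\mathbb E\,W_2^2(\hat\rho,\rho_\omega)$. Taylor's formula along an optimal coupling yields $c\le C\sqrt{mpw}+Cmpw$. Hence $w\ge c/(mp)$.

The squared Wasserstein distance is at least the sum of the squared distances between block marginals. Summing over the $J$ blocks proves the proposition. ∎

### C.2. Proof of Proposition 5

Let $R^2=8mp$ and $\delta=1/(16mp)$. The intersection of two balls of radius $r$ lies in a ball of squared radius $r^2-|x-x'|^2/4$. So for $r\le R$,
$$\Lambda\big(B(x,r)\cap B(x',r)\big)\le\Lambda(B(x,r))\,e^{-|x-x'|^2/(64m)}. \tag{11}$$

**Step 1: the potential.** Let $\mathcal A$ be a Poisson process with intensity $\Lambda$ on $\mathbb R^p$. Define
$$r(x)=\min\{R,\operatorname{dist}(x,\mathcal A)\},\qquad g=\frac{R^2-r^2}2,\qquad g_\delta(x)=\min_y\Big\{g(y)+\frac{|x-y|^2}{2\delta}\Big\}.$$
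Let $\xi$ be $g_\delta$ mollified at radius $\delta R$. The function $g$ is $R$-Lipschitz, and $g+|x|^2/2$ is convex. After adding $|x|^2$, the expression in braces is jointly convex. It follows that
$$-2I\preceq\nabla^2\xi\preceq16mp\,I,\qquad|\xi-g|\le2\delta R^2=1 .$$

A minimizing $y$ lies within $2\delta R$ of $x$. So the germ of $\xi$ at $x$ is determined by $g$ on $B(x,4\delta R)$, and hence by
$$\mathcal A\cap B\big(x,\,r(x)+8\delta R\big). \tag{12}$$

Let $\Omega=B(0,\sqrt{R^2+4p})$. Call $\mathcal A$ *regular* if:

- **(a)** $g(0)\le p$;
- **(b)** $\gamma_0\{g=0\}\ge e^{-m}/2$;
- **(c)** any $j\le m$ distinct points of $\mathcal A\cap\Omega$ have a sum of norm at most $8R\sqrt j$.

Property (a) fails with probability at most $me^{-p/(8m)}$.

The variable in (b) has mean $e^{-m}$. Independent $x,x'\sim\gamma_0$ satisfy $|x-x'|^2\ge p/8$, except with probability $e^{-p/4}$. By (11), their balls of radius $R$ then overlap in mass at most $me^{-2\ell}\le1/m$. So the second moment is at most $e^{-2m}(e^{1/m}+e^{m-p/4})$, and Chebyshev's inequality applies.

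For (c), we have $\Lambda(\Omega)^j\le(me^{p/(4m)})^m\le e^{p/2}$. By the moment comparison and a $1/2$-net, $j$ independent uniform points of $\Omega$ violate the bound with probability at most $5^pe^{-4p}\le e^{-2p}$. The expected number of violating sets is thus at most $me^{-3p/2}$.

For large $m$, therefore, $\mathcal A$ is regular with probability at least $1/2$. Regular blocks give a potential in $\mathcal F_{d,\kappa}$. By (b), the target $\rho$ of a regular block satisfies
$$\rho\le e^{2m-g}\gamma_0. \tag{13}$$

**Step 2: points near the target have few neighbours.** Call $y$ *typical* if $|y|\le\sqrt p$ and $g(y)\le4m$. By (13) and (8), typical points have $\rho$-measure at least $19/20$. Define the half-ball
$$H(x)=\{a:|a-x|^2\le R^2-16m,\ \langle a-x,x\rangle\le0\},$$
choosing any half when $x=0$. Its mass is $\mu=\frac m2(1-2/p)^{p/2}\in[m/8,m/2]$.

Suppose that $\mathcal A$ is regular, $y$ is typical and $|x-y|\le2\varepsilon\sqrt p$. Then $|x|\le2\sqrt p$, so $H(x)\subset\Omega$. Every $a\in\mathcal A\cap H(x)$ satisfies
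$$8m\le|y-a|^2-|x-a|^2=\langle y-x,\,x+y-2a\rangle .$$
Summing over $j\le m$ such points and using (c) gives $8mj\le98\,\varepsilon p\sqrt{jm}$. Thus $j\le C(\varepsilon\ell)^2m$. Since $\varepsilon\le c/\ell$,
$$\#(\mathcal A\cap H(x))\le\mu/8. \tag{14}$$
We also have $4\varepsilon^2p\le m$. For two such pairs $(x,y)$ and $(x',y')$, (11) then gives
$$\Lambda(H(x)\cap H(x'))\le3\mu\,\mathcal K(y,y'),\qquad\mathcal K(y,y')=e^{-|y-y'|^2/(128m)}. \tag{15}$$

**Step 3: an ensemble exhibits a large sparse set.** Fix regular configurations in all blocks, and suppose that the output is an $(n,\varepsilon)$-ensemble. Let $N=\lceil n/90\rceil$. Given $\hat\Gamma$, draw $N$ independent pairs from it. Choose one block uniformly, and let $(x_i,y_i)$ be the components of the pairs in that block. Write $\mathcal A$ and $\rho$ for its configuration and target.

Let $I$ be the set of indices for which $y_i$ is typical and $|x_i-y_i|\le2\varepsilon\sqrt p$. Two vectors at distance at most $\varepsilon\sqrt d$ are within $2\varepsilon\sqrt p$ in at least half the blocks. Hence $\mathbb E|I|\ge(1/4-1/20)N=N/5$.

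The Gaussian kernel $\mathcal K$ is an average of functions $\cos\langle\zeta,y-y'\rangle$. Apply the variance condition of Definition 2 to $\cos\langle\zeta,\cdot\rangle$ and $\sin\langle\zeta,\cdot\rangle$. For each block and $i\ne i'$, this gives
$$\mathbb E\,\mathcal K(y_i,y_{i'})\le(\rho\otimes\rho)(\mathcal K)+\frac2n\le e^{-p/(1024m)}+e^{4m-p/4}+\frac2n\le\frac3n ,$$
where we used (13) and (8).

Let $W$ be the sum of $\Lambda(H(x_i)\cap H(x_{i'}))/\mu$ over $i<i'$ in $I$. By (15), $\mathbb EW\le\binom N2\,9/n\le N/20$. The variable $|I|-2W$ is at most $N$ and has mean at least $N/10$. So it is at least $N/20$ with probability at least $1/20$.

On that event, $U_I=\bigcup_{i\in I}H(x_i)$ has mass at least $\mu(|I|-W)\ge\mu|I|/2$. With (14), this gives
$$\Lambda(U_I)\ge z:=\mu N/40,\qquad\#(\mathcal A\cap U_I)\le\Lambda(U_I)/4. \tag{16}$$
Let $\mathcal E$ be the event that some $I\subset\{1,\dots,N\}$ satisfies (16). It depends only on the configurations, the chosen block and $N$ draws from $\hat\rho$. We have shown that $\mathbb P(\mathcal E)\ge1/20$ for all regular configurations.

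**Step 4: sparse sets require many queries.** Draw the configurations independently, each conditioned to be regular. Fix the chosen block and all other configurations. Removing the conditioning on $\mathcal A$ costs a factor of at most $2$. We may therefore analyze an algorithm that makes $Q$ queries against an unconditioned Poisson process.

For a query at $x$, consider the concentric shells of mass one, with outer radii $r_i=R(i/m)^{1/p}$. Reveal them in order until one contains a point or $m$ shells have been revealed. Then reveal one more. Since $m((1+8\delta)^p-1)\le1$, we have $r_i+8\delta R\le r_{i+1}$ for $i\le m$. By (12), the revealed points determine the answer.

Each of the finitely many revealed sets is chosen from the preceding record. By induction, the process outside the revealed region remains Poisson, conditionally on that record. In one query, all shells before the last two are empty. Their previously unrevealed mass exceeds $u$ with conditional probability at most $e^{-u}$. A query therefore reveals expected new mass at most $3$. The final revealed region $V$ satisfies $\mathbb E\Lambda(V)\le3Q$.

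Condition on the record and on the draws from $\hat\rho$. Suppose that $\Lambda(V)\le z/2$ and $\Lambda(U_I)\ge z$. The number of points in $U_I\setminus V$ is Poisson with mean at least $\Lambda(U_I)/2$. By the Poisson lower-tail bound, (16) has probability at most $e^{-z/16}$. A union bound over $I$ and Markov's inequality now give
$$\frac1{20}\le\mathbb P(\mathcal E)\le2\Big(\frac{6Q}z+2^Ne^{-z/16}\Big).$$
Since $z\ge mN/320$, we have $2^Ne^{-z/16}\le1/80$ for large $m$. Hence $Q\ge z/480\ge cnm$. ∎
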